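\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Faces}{\mathsf{Faces}}
\newcommand{\Clean}{\mathsf{Clean}}

\begin{document}
\title{A Short Proof of Knock-Pick Optimality\\for Blocks on a Planar Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Knock-Pick Optimality}
\institute{}
\maketitle

\begin{abstract}
A parallel gripper cannot clear a tight grid of identical blocks without knocking some of them loose. In a planar model where each knock removes one block along an empty grid ray, a theorem of Lu and Shome equates the minimum number of knocks with the size of a smallest exact cover of the occupied $2\times2$ squares by single squares and adjacent pairs. Such a cover is found by matching. The difficult part of the theorem is that the cover can be executed. This note gives a short, self-contained proof of the whole theorem, in which each knock is found by inspecting the outermost occupied diagonal. The proof applies to every finite arrangement and every exact cover, and uses only two fixed perpendicular knock directions.
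\end{abstract}

\section{Introduction}

Blocks that are packed without gaps leave no room for the fingers of a gripper. Four blocks in a square already lock one another, and one of them has to be knocked aside before any can be lifted. Lu and Shome~\cite{lushome} modeled this situation on a planar grid. Their main theorem identifies the minimum number of knocks with the optimum of a covering problem that is solvable in polynomial time.

The lower bound in that theorem is a direct count. The upper bound is more delicate, since a knock needs an empty ray and the pieces of a cover, called \emph{gadgets}, obstruct one another. The original proof constructs two outer boundaries and follows chains of blocking gadgets from them, using a distance function to argue that the chains end. This raises the question of whether \emph{a feasible knock can be named directly}.

It can. When no block is pickable, consider the outermost occupied diagonal. Some gadget touches it. If a square gadget does, its corner can be knocked. Otherwise, up to symmetry, a horizontal gadget does, and the highest such gadget can be knocked.

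The contributions of this note are (i)~a proof of this rule that needs no boundary construction and no chain of blockers; (ii)~a derivation of the full theorem from two short lemmas, both proved here; and (iii)~an explicit choice of the next knock for the solver.

\section{Related Work}

\paragraph{Knock-Pick Planning.}
The closest work is~\cite{lushome}, which contains the only earlier proof that we know of. The model, the theorem, the gadgets and the reduction to matching are due to Lu and Shome. So are the lower-bound count and the plan of removing one gadget at a time, both of which we keep. They also knock toward a fixed corner of the workspace, and the level sets of their distance function are diagonals. What is new here is the proof of Lemma~\ref{lem:exposed}, which replaces their Definition~9 and Lemma~7.

\paragraph{Domino Tilings.}
An exact cover is a tiling by monominoes and dominoes, and forcing dominoes along a diagonal is a familiar device. It solves the puzzle of showing that every domino tiling of a chessboard has two dominoes forming a square~\cite[Puzzle~12]{levitin}, and it underlies the structure of tatami tilings~\cite{tatami}. The last step of Lemma~\ref{lem:exposed} is an extremal form of this device.

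\paragraph{Separation by Translation.}
Finding one unobstructed object and then recursing is also classical, as in the work of Guibas and Yao on translating rectangles~\cite{guibasyao}. There all objects move in one direction, whereas here the direction depends on the gadget. Our proof of the theorem invokes no result from any of these works.

\section{Problem Formulation}

We use the model of~\cite{lushome} in Cartesian coordinates, with $x$ increasing to the east and $y$ to the north. An \emph{arrangement} is a finite set $\cB\subset\Z^2$. Its elements are \emph{blocks}, and all other cells are \emph{empty}. An arrangement may have holes and need not be connected.

\subsection{Manipulation Primitives}

\noindent\textbf{Pick feasibility.}
A block is \emph{pickable} if the two cells next to it in its row are empty, or the two cells next to it in its column are empty. Thus a block is unpickable exactly when it has both a horizontal and a vertical neighbor in $\cB$.

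\smallskip
\noindent\textbf{Knock feasibility.}
A block $v$ can be \emph{knocked} in direction $d\in\{(\pm1,0),(0,\pm1)\}$ if $v+td$ is empty for every integer $t\ge1$. Truncating this ray to a rectangular workspace containing $\cB$, as in~\cite{lushome}, gives the same condition.

\smallskip
Either action deletes the block. A \emph{complete knock-pick (KP) execution} is a sequence of actions, each feasible when performed, that deletes all blocks. The objective is to minimize the number of knocks. We write $\Clean(\cB)$ for the arrangement left by picking until no pick is possible.

\section{Methodology}

The argument has three steps: (i)~determine which occupied squares one action can destroy, (ii)~express covers of these squares as matchings, and (iii)~execute any given cover by working on the outermost diagonal.

\subsection{Faces and Gadgets}

\begin{definition}[Faces and gadgets]
Let $F(x,y)=\{x-1,x\}\times\{y-1,y\}$. This square is a \emph{face} of $\cB$ if all four of its cells are blocks, and $\Faces(\cB)$ is the set of faces. A \emph{gadget} with \emph{tip} $(x,y)$ is a set of faces of one of the forms
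\[
\underbrace{\{F(x,y)\}}_{\text{square}},\qquad
\underbrace{\{F(x,y),F(x-1,y)\}}_{\text{horizontal}},\qquad
\underbrace{\{F(x,y),F(x,y-1)\}}_{\text{vertical}}.
\]
\end{definition}

The tip is the northeast corner block of the gadget. Deleting a block \emph{destroys} the faces that contain it and creates no new face.

\begin{lemma}[Effect of one action]\label{lem:action}
A pick destroys no face. The faces destroyed by a knock, if there are any, form a gadget.
\end{lemma}

\begin{proof}
A block in a face has a horizontal and a vertical neighbor, so it is not pickable. A knocked block is next to an empty cell. Of the four $2\times2$ squares containing the block, two contain that cell and are not faces, and the other two share a side. \qed
\end{proof}

\subsection{Exact Covers via Matching}\label{sec:matching}

Let $\cU=\Faces(\Clean(\cB))$. By Lemma~\ref{lem:action}, $\cU=\Faces(\cB)$.

\begin{definition}[Exact cover and face graph]
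An \emph{exact cover} is a partition of $\cU$ into gadgets. The \emph{face graph} $\cG_F$ has vertex set $\cU$, a loop of weight $0$ for each square gadget, and an edge of weight $1$ for each horizontal or vertical gadget.
\end{definition}

A perfect matching of $\cG_F$ is a set of edges and loops such that each face lies in exactly one of them. It is therefore the same thing as an exact cover. If its weight is $w$, it has $w+(|\cU|-2w)=|\cU|-w$ members. Hence the maximum-weight perfect matchings are the minimum exact covers.

\subsection{Feasibility and Optimality}

\begin{lemma}[An exposed gadget]\label{lem:exposed}
Let $\cB$ be a nonempty arrangement with no pickable block, and let $\cC$ be an exact cover of $\Faces(\cB)$. Then some feasible knock to the north or east destroys exactly the faces of one gadget of $\cC$.
\end{lemma}

\begin{proof}
Let $c$ be the maximum of $x+y$ over $\cB$, and let $L$ be the diagonal $x+y=c$. All cells beyond $L$ are empty. A block on $L$ has a horizontal and a vertical neighbor, so the cells to its west and south are blocks. Consequently:
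\begin{itemize}
\item[$(*)$] If $(x,y)\in L$ and $(x-1,y-1)$ are both blocks, then $(x,y)$ is the tip of a gadget of $\cC$.
\end{itemize}
Indeed, $F(x,y)$ is then a face, and the gadget covering it cannot have its tip at $(x+1,y)$ or $(x,y+1)$, as these cells are beyond $L$.

Let $(x,y)$ be the highest block on $L$. Then $(x-1,y+1)$ is empty, so the vertical neighbor of the block $(x-1,y)$ must be $(x-1,y-1)$. By $(*)$, some gadget of $\cC$ has its tip on $L$.

If a square gadget of $\cC$ has its tip on $L$, knock that tip north. The ray lies beyond $L$. The tip belongs to no other face, since the cells to its north and east are empty.

Otherwise, exchanging the two coordinates if necessary, we may assume that a horizontal gadget of $\cC$ has its tip on $L$. Let $S$ be the highest such gadget, and translate its tip to $(0,0)$, so that $S=\{F(0,0),F(-1,0)\}$ (Fig.~\ref{fig:local}). Suppose that $(-1,1)$ is a block. Since $(-2,0)$ is a block, $(*)$ gives a gadget of $\cC$ with tip $(-1,1)$. That gadget is not square, by assumption. It is not horizontal, by the choice of $S$. It is not vertical, since it would share the face $F(-1,0)$ with $S$. Hence $(-1,1)$ is empty. The cells above it are beyond $L$, so $(-1,0)$ can be knocked north. This destroys both faces of $S$ and, by Lemma~\ref{lem:action}, no other. \qed
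\end{proof}

\begin{figure}[t]
\[
\begin{array}{r|ccc}
y=2  &         & \times       & \times \\
1    &         & ?            & \times \\
0    & \bullet & \blacksquare & \bullet\\
-1   & \bullet & \bullet      & \bullet\\ \hline
x=   & \;-2\;  & \;-1\;       & \;\;0\;\;
\end{array}
\]
\caption{The six blocks of the horizontal gadget $S$, with the block to be knocked shown as $\blacksquare$. Cells marked $\times$ are beyond $L$. The only possible obstruction is at the cell marked~?, and a block there would be the tip of a gadget.}
\label{fig:local}
\end{figure}

\begin{theorem}[Optimal knock count; Lu and Shome]\label{thm:main}
Let $\cB\subset\Z^2$ be finite, and let $\cC^\star$ be a minimum exact cover of $\cU=\Faces(\Clean(\cB))$, equivalently a maximum-weight perfect matching of $\cG_F$. Then:
\begin{enumerate}
\item[(i)] the minimum number of knocks in a complete KP execution is $|\cC^\star|$;
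\item[(ii)] for every exact cover $\cC$, and in particular for $\cC^\star$, some complete KP execution has exactly $|\cC|$ knocks. Each of its knocks is directed north or east and destroys exactly one gadget of $\cC$.
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $\cU=\Faces(\cB)$.

\emph{Lower bound.} A complete execution destroys each face exactly once. By Lemma~\ref{lem:action}, the nonempty sets of faces destroyed by its knocks form an exact cover. It therefore has at least $|\cC^\star|$ knocks, and (i) follows from (ii).

\emph{Execution.} We prove (ii) by induction on $|\cB|$. If $\cB$ is empty, so is $\cC$. If some block is pickable, pick it. By Lemma~\ref{lem:action}, $\cC$ is still an exact cover. Otherwise perform the knock of Lemma~\ref{lem:exposed}, which destroys exactly one gadget $S\in\cC$ and leaves the exact cover $\cC\setminus\{S\}$. In either case the induction hypothesis completes the execution. \qed
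\end{proof}

\subsection{The Resulting Solver}

Algorithm~\ref{alg:solver} records the choices made in the proof, with the exchange of coordinates written out. By Section~\ref{sec:matching}, a minimum exact cover consists of a maximum matching of $\cG_F$ without its loops, together with the unmatched faces. That graph is bipartite, by the parity of $x+y$, and a maximum bipartite matching can be found in polynomial time~\cite{hk}. Each of the $|\cB|$ iterations only scans the remaining blocks and gadgets, so the whole solver runs in polynomial time.

\begin{algorithm}[t]
\caption{\textsc{DiagonalSolver}}\label{alg:solver}
\begin{algorithmic}[1]
\Require A finite arrangement $\cB$
\Ensure A complete KP execution with the fewest knocks
\State $\cC\gets$ a minimum exact cover of $\Faces(\cB)$
\While{$\cB\ne\emptyset$}
  \State $L\gets$ the occupied diagonal with the largest $x+y$
  \If{some block is pickable}
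    \State pick it
  \ElsIf{a square gadget of $\cC$ has its tip on $L$}
    \State knock that tip north
  \ElsIf{a horizontal gadget of $\cC$ has its tip on $L$}
    \State take the highest such tip $(x,y)$ and knock $(x-1,y)$ north
  \Else
    \State take the rightmost tip $(x,y)\in L$ of a gadget of $\cC$; knock $(x,y-1)$ east
  \EndIf
  \State delete the block from $\cB$ and the destroyed gadget, if any, from $\cC$
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Results}

\paragraph{Statement recovered.}
Theorem~\ref{thm:main} contains both parts of~\cite[Theorem~1]{lushome}. The execution also has the form used there: single knocks alternate with exhaustive picking, and each knocked block lies in every face of its gadget, so it is a \emph{knock candidate} in their sense. Reflecting the axes gives the same result for each of the four corners of the workspace.

\paragraph{Observations.}
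Because $L$ is extremal among all blocks, Lemma~\ref{lem:exposed} also settles three points that the original proof leaves implicit.

First, a ray can be obstructed by a block that belongs to no gadget, even when nothing is pickable. In the arrangement
\[
\begin{array}{cccc}
\bullet & \bullet & \cdot   & \cdot  \\
\bullet & \bullet & \cdot   & \cdot  \\
\cdot   & z       & \bullet & \bullet\\
\cdot   & \cdot   & \bullet & \bullet
\end{array}
\]
the block $z$ is unpickable, lies in no face, and obstructs the westward ray of its eastern neighbor. A chain of blocking gadgets does not detect it.

Second, the induction requires that a knock leave all other gadgets intact. This is not automatic for a corner of a square gadget, and it is part of the conclusion of Lemma~\ref{lem:exposed}.

Third, an arrangement without faces must be removable by picks alone. Lemma~\ref{lem:exposed} does not assume that a face exists. It produces one whenever picking stalls, so no separate argument is needed.

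\section{Discussion}

The geometry behind the theorem is concentrated in observation $(*)$. On the outermost diagonal, a block obstructing a horizontal gadget must itself be the tip of a square or horizontal gadget, and an extremal choice excludes both. The two knock directions cannot be reduced to one. The arrangement $\{0,1\}\times\{0,1,2\}$ can be cleared with a single knock, but only with a horizontal one, and its transpose only with a vertical one.

\paragraph{Limitations.}
The proof concerns the discrete model of~\cite{lushome}: identical blocks, one planar layer, and knocks that remove one block without disturbing the others. We report no experiments and make no claim about contact dynamics, other shapes, or stacked arrangements.

\end{document}
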